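\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\TP}{\R^d\!/\R\one}
\newcommand{\dtr}{d_{\rm tr}}
\DeclareMathOperator{\tconv}{tconv}
\DeclareMathOperator{\poly}{poly}

\title{The Optimal Margin of a Tropical Support Vector Machine:\\ Sharp Bounds and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

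\begin{document}
\maketitle

\begin{abstract}
Sets of phylogenetic trees can be classified by a tropical support vector machine (SVM), that is, by a tropical hyperplane which puts two categories into different sectors and stays as far as possible from the data. Tang, Wang and Yoshida determined its margin when each category is confined to one sector, and asked whether the unrestricted problem is NP-hard. We study the unrestricted problem. For $m$ data points whose two tropical convex hulls are at distance $\Delta$, we prove that the optimal margin $\mu$ satisfies $\Delta/m\le\mu\le\Delta/2$, and that both bounds are attained for all sizes of the two categories. We show that it is NP-hard to distinguish $\mu=\Delta/2$ from $\mu<\Delta/(2m^{1-\varepsilon})$, even for equidistant trees of one topology. Consequently hard margin and soft margin tropical SVMs are both NP-hard. We also give an exact formula for $\mu$ and, for every $r\ge1$, an algorithm that finds a margin of at least $\mu/r$ for integer data in $[0,W]^d$ in time $(md)^{O(m/r)}\poly(m,d,W)$. Under the exponential time hypothesis, for $r=m^{1-\varepsilon}$ this is optimal up to a logarithmic factor in the exponent.
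\end{abstract}

\section{Introduction}\label{sec:intro}

A phylogenomic data set contains one tree for each gene, and a basic task is to tell two collections of such trees apart. Tree space is not a Euclidean space, but it has a natural description in max-plus algebra \cite{SS}. This has led to the use of tropical hyperplanes as classifiers.

Tropical SVMs were introduced by G\"artner and Jaggi \cite{GJ}. Tang, Wang and Yoshida \cite{TWY} developed them for two categories $P$ and $Q$ of trees, and their statistical behaviour was studied in \cite{YTMM}. A tropical hyperplane in $\TP$ has $d$ sectors, and a category may occupy several of them. In \cite{TWY} the optimal margin $\mu$ is the best value among exponentially many linear programs, one for each choice of two indices for each of the $m$ data points. The main results there \cite[Theorems 4.15--4.18]{TWY} give a feasibility criterion and the optimal value when the indices are constant on each category, so that only two sectors are used. The complexity of the general problem, and in particular its NP-hardness, was posed as \cite[Problem 7.1]{TWY}; see also \cite[Problem 35]{Y}.

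The closest other work concerns tropical half-spaces. Gaubert and Sergeev \cite{GS} proved that disjoint tropical polytopes can be separated by half-spaces, and expressed their distance $\Delta$ as a spectral radius. Allamigeon, Boit\'e, Gaubert and Molfessis obtained the best margin of a separating half-space from a mean payoff game (see \cite{ABGM}), in the spirit of the treatment of tropical regression in \cite{AGQS}. That margin is $\Delta/2$, as in Euclidean space. However, it only counts the walls between a sector of $P$ and a sector of $Q$. The margin of \cite{GJ,TWY} is the distance to the whole hyperplane, including the walls between two sectors of one category. For this margin the half-space theory gives only the upper bound $\mu\le\Delta/2$.

In this paper we remove the assumption on the indices. We first prove the lower bound $\mu\ge\Delta/m$, which does not depend on the dimension and is attained for all values of $|P|$ and $|Q|$ (Theorem \ref{thm:bounds}). We give a separability criterion and an exact formula for $\mu$ that hold for arbitrary data (Theorem \ref{thm:formula}). We then show that it is NP-hard to tell whether $\mu$ is at the top of the interval $[\Delta/m,\Delta/2]$ or near its bottom (Theorem \ref{thm:hard}). This answers the NP-hardness question of \cite{TWY} for the hard margin, and Corollary \ref{cor:soft} answers it for the soft margin. Finally we give an algorithm for each approximation ratio (Theorem \ref{thm:alg}). For integer data written in unary, the ratio $\varepsilon m$ can be reached in polynomial time for every fixed $\varepsilon>0$, while the ratio $m^{1-\varepsilon}$ cannot unless $\mathrm P=\mathrm{NP}$.

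Sections \ref{sec:basics} and \ref{sec:trees} fix the notation for tropical geometry and for trees. Section \ref{sec:svm} contains the results on hard and soft margins, and Section \ref{sec:alg} the approximation algorithm. Section \ref{sec:disc} lists what remains open. Theorems \ref{thm:bounds}--\ref{thm:hard} are proved in Appendix \ref{app}.

\section{Tropical Basics}\label{sec:basics}

We use max-plus algebra. Write $[d]=\{1,\dots,d\}$, let $e_k$ be the $k$th unit vector, and let $\one$ be the all-one vector. A point of the tropical projective torus $\TP$ is given by any representative in $\R^d$. Inequalities between vectors, and maxima and minima of several vectors, are taken coordinatewise. For a nonempty $I\subseteq[d]$ we put $\max_I x=\max_{k\in I}x_k$.

\begin{definition}[Tropical Distance]
For $v,w\in\TP$, let $\dtr(v,w)=\max_k(v_k-w_k)-\min_k(v_k-w_k)$.
\end{definition}

\begin{definition}[Tropical Convex Hull]
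For a finite set $V$, the set $\tconv(V)$ consists of the tropical linear combinations $\max_{v\in V}(v+a_v\one)$ with $a_v\in\R$. It is compact in $\TP$ \cite{DS}.
\end{definition}

We also use the classical \emph{cycle criterion}. Given a digraph with a weight $w_a$ on each arc $a=(k,l)$, the system $\omega_l-\omega_k\le w_a$ has a real solution if and only if no directed cycle has negative weight.

\section{Phylogenetic Trees}\label{sec:trees}

An equidistant tree with $N$ labelled leaves is identified with its vector of $\binom N2$ pairwise leaf distances. These vectors are the \emph{ultrametrics}: among the three distances between any three leaves, the largest occurs at least twice. The following construction turns arbitrary data into trees.

\begin{definition}[Tree of a Point]\label{def:tree}
Let $d\ge3$ and $x\in[0,W]^d$. Take leaves $a_k,b_k$ for $k\in[d-1]$. Define $\hat x$ by letting the distance between $a_k$ and $b_k$ be $x_k-x_d+W+1$, and the distance between a leaf with index $k$ and a leaf with index $l\ne k$ be $2W+\max\{k,l\}$.
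\end{definition}

Distances of the first kind lie in $[1,2W+1]$, and those of the second kind are at least $2W+2$. So $\hat x$ is the ultrametric of the binary tree in which the cherries $\{a_k,b_k\}$ are joined one after another. Its topology and height do not depend on $x$. After adding $x_d$ to all coordinates we have
\begin{equation}\label{eq:dup}
\hat x_f=x_{\varphi(f)}+\kappa_f\qquad\text{for every pair of leaves } f,
\end{equation}
where the surjection $\varphi$ onto $[d]$ and the constants $\kappa_f$ do not depend on $x$.

\section{Tropical SVMs}\label{sec:svm}

\begin{definition}[Tropical Hyperplane and Sectors]
For $\omega\in\R^d$, the \emph{tropical hyperplane} $H_\omega$ consists of the points $x$ for which $x+\omega$ has at least two largest coordinates. Any other point \emph{lies in sector $k$}, where $k$ is the index of the largest coordinate of $x+\omega$.
\end{definition}

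By \cite[Lemma 2.1 and Corollary 2.3]{GJ}, $\dtr(x,H_\omega)$ is the largest coordinate of $x+\omega$ minus the second largest. Suppose that $x$ and $y$ lie in sectors $k\ne l$, both at distance at least $z$ from $H_\omega$. Adding the two resulting inequalities gives
\begin{equation}\label{eq:two}
2z\le(x_k-x_l)+(y_l-y_k)\le\dtr(x,y).
\end{equation}

From now on $P$ and $Q$ are disjoint nonempty finite subsets of $\TP$, and
\[
X=P\cup Q,\qquad m=|X|,\qquad \Delta=\min\{\dtr(u,v): u\in\tconv(P),\ v\in\tconv(Q)\}.
\]

\subsection{Hard Margin}

\begin{definition}[Separation and Optimal Margin]
As in \cite{TWY}, $H_\omega$ \emph{separates} $P$ and $Q$ if it contains no point of $X$ and no sector meets both $P$ and $Q$. Its \emph{margin} is $\min_{\xi\in X}\dtr(\xi,H_\omega)$. The \emph{optimal margin} $\mu$ is the supremum of the margins of the separating hyperplanes, and $\mu=0$ if there is none.
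\end{definition}

Choose indices $i(\xi)\ne j(\xi)$ for each $\xi\in X$, with $i(p)\ne i(q)$ for all $p\in P$ and $q\in Q$. The hard margin linear program of \cite{TWY} maximizes $z$ subject to
\begin{equation}\label{eq:LP}
(\xi+\omega)_{i(\xi)}-(\xi+\omega)_{j(\xi)}\ge z,\qquad
(\xi+\omega)_{i(\xi)}\ge(\xi+\omega)_{j(\xi)},\qquad
(\xi+\omega)_{j(\xi)}\ge(\xi+\omega)_l
\end{equation}
for all $\xi\in X$ and $l\ne i(\xi),j(\xi)$. A solution with $z>0$ gives a separating hyperplane of margin at least $z$. Conversely, a separating hyperplane and its margin solve \eqref{eq:LP} when $i(\xi),j(\xi)$ index the two largest coordinates of $\xi+\omega$. So for separable data, $\mu$ is the largest optimal value over all choices of indices.

\begin{proposition}\label{pp:trees}
Replacing every data point $\xi$ by the tree $\hat\xi$ of Definition \ref{def:tree} changes neither $\Delta$ nor $\mu$.
\end{proposition}

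\begin{proof}
The map \eqref{eq:dup} preserves $\dtr$ and tropical linear combinations, so it preserves $\Delta$.

Let $H_{\hat\omega}$ separate the trees with margin $z$, and put $\omega_k=\max\{\kappa_f+\hat\omega_f:\varphi(f)=k\}$. If $\hat\xi$ lies in sector $f$, then $f$ is the only maximizer of $\kappa+\hat\omega$ in its fibre of $\varphi$, and $\xi$ lies in sector $\varphi(f)$ at distance at least $z$ from $H_\omega$. In particular, different occupied sectors have different images under $\varphi$. Thus $H_\omega$ separates $P$ and $Q$ with margin at least $z$.

Conversely, given a separating $H_\omega$, pick one $f$ in each fibre and set $\hat\omega_f=\omega_{\varphi(f)}-\kappa_f$. If the other coordinates of $\hat\omega$ are sufficiently negative, then $H_{\hat\omega}$ separates the trees with the same margin.
\end{proof}

We now state the three main theorems. In the first one, the upper bound and the equivalence of separability with $\Delta>0$ come from the half-space theory \cite{GS,ABGM}. The new statements are the lower bound and its sharpness.

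\begin{theorem}\label{thm:bounds}
For all $P$ and $Q$ in $\TP$,
\[
\frac{\Delta}{|P|+|Q|}\;\le\;\mu\;\le\;\frac\Delta2 .
\]
For any $a,b\ge1$, each of the two bounds is attained by separable sets in $\R^4\!/\R\one$ with $|P|=a$ and $|Q|=b$. By Proposition \ref{pp:trees}, each is also attained by equidistant trees with six leaves.
\end{theorem}

\begin{definition}[Assignments]\label{def:assign}
An \emph{assignment} is a map $\tau:X\to[d]$. It is \emph{pure} if $\tau(P)\cap\tau(Q)=\emptyset$. For a pure $\tau$ and distinct $k,l\in\tau(X)$, put
\[
A_{kl}=\min_{\tau(\xi)=k}(\xi_k-\xi_l),\qquad
\lambda(\tau)=\min\frac{A_{k_1k_2}+A_{k_2k_3}+\dots+A_{k_sk_1}}{s},
\]
where the second minimum is over all $s\ge2$ and all distinct $k_1,\dots,k_s\in\tau(X)$. A \emph{count vector} is a $c\in\Z_{\ge0}^d$ with sum $m$. For each count vector $c$, fix any assignment $\tau_c$ that maximizes $\sum_\xi\xi_{\tau(\xi)}$ subject to $|\tau^{-1}(k)|=c_k$ for all $k$.
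\end{definition}

Finding $\tau_c$ is a transportation problem, and $\lambda(\tau)$ is a minimum cycle mean \cite{Karp}. Both take polynomial time. The next theorem rests on the known correspondence between tropical hyperplane arrangements and subdivisions of products of simplices \cite{DS}, though its proof is direct.

\begin{theorem}\label{thm:formula}
The sets $P$ and $Q$ are separable if and only if some $\tau_c$ is pure and has $\lambda(\tau_c)>0$. In that case the optimal margin is attained, and
\[
\mu=\max\{\lambda(\tau_c):\ c\text{ is a count vector and }\tau_c\text{ is pure}\}.
\]
Hence an optimal hyperplane can be found in time $\binom{m+d-1}{d-1}$ times a polynomial in the binary size of the data.
\end{theorem}

In the next theorem the data are integer points of $[0,W]^d$ written in unary, so ``polynomial'' means $\poly(m,d,W)$. To \emph{approximate $\mu$ within $r$} is to output a number in $[\mu/r,\mu]$. We use the exponential time hypothesis (ETH) in the following form \cite{IPZ}: for some $\delta>0$, \textsc{3-Sat} with $s$ clauses cannot be solved in time $O(2^{\delta s})$.

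\begin{theorem}\label{thm:hard}
Fix a rational $\varepsilon\in(0,1]$.
\begin{itemize}
\item[(i)] It is NP-hard to distinguish $\mu=\Delta/2$ from $\mu<\Delta/(2m^{1-\varepsilon})$, even when $\Delta$ is given. In particular, approximating $\mu$ within $m^{1-\varepsilon}$ is NP-hard, and deciding whether $\mu\ge z$ for a given rational $z>0$ is NP-complete.
\item[(ii)] Under ETH, $\mu$ cannot be approximated within $m^{1-\varepsilon}$ in time $2^{o(m^\varepsilon)}\poly(m,d,W)$, nor within $o(m/\log m)$ in polynomial time.
\item[(iii)] Deciding whether $\mu\ge1$ is $\mathrm W[1]$-hard with parameter $d$. Under ETH it cannot be done in time $g(d)(mW)^{o(d)}$ for any computable function $g$.
\end{itemize}
Parts (i) and (ii) hold even if $P$ and $Q$ are separable, $|P|=|Q|$, and the data are binary equidistant trees with a common topology and a common height.
\end{theorem}

\begin{remark}
If $\tau(P)=\{k\}$ and $\tau(Q)=\{l\}$, then $\lambda(\tau)=\frac12(A_{kl}+A_{lk})$, which is the value in \cite[Theorem 4.17]{TWY}. The cycle criterion also solves each individual program \eqref{eq:LP}. For every $\xi$, draw a marked arc $i(\xi)\to j(\xi)$ and unmarked arcs $j(\xi)\to l$ for $l\ne i(\xi),j(\xi)$, where an arc $k\to k'$ has weight $\xi_k-\xi_{k'}$. For $z\ge0$, \eqref{eq:LP} is the system of this digraph with the marked weights lowered by $z$. So it is feasible exactly when no cycle is negative. Its value is then the least ratio of weight to number of marked arcs, over the cycles containing a marked arc. Theorems 4.15--4.18 of \cite{TWY} are the cases of constant indices.
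\end{remark}

\begin{example}
The trees of \cite[Example 4.11]{TWY} are
\[
\begin{array}{ll}
p^{(1)}=(4,10,20,10,20,20),& p^{(2)}=(8,16,20,16,20,20),\\
q^{(1)}=(2,20,20,20,20,10),& q^{(2)}=(6,20,20,20,20,18),
\end{array}
\]
and the indices chosen there give margin $2$. Sending $P$ to sector $6$ and $Q$ to sector $2$ gives $\lambda=\frac12(4+2)=3$. Since $\Delta\le\dtr(p^{(2)},q^{(2)})=6$, we have $\mu=3$.
\end{example}

\begin{example}
Let $P=\{(2,0,0),(0,2,0)\}$ and $Q=\{(0,0,0)\}$. Every coordinate vanishes at some point of $P$. So by \eqref{eq:two}, no separating hyperplane has $P$ in a single sector. Nevertheless $\omega=(-1,-1,0)$ separates the two sets with margin $1=\Delta/2$.
\end{example}

\subsection{Soft Margin}

The soft margin program of \cite[Section 4.2]{TWY} adds a separate non-negative slack variable to the left side of each inequality in \eqref{eq:LP} and requires $z\ge0$. It maximizes $z-\mathcal C\Sigma$, where $\Sigma$ is the sum of the slacks. It is shown there to be bounded for $\mathcal C\ge1$, and the algorithms there use $\mathcal C=1$. Let $\mu_{\mathcal C}$ be its largest optimal value over all choices of indices.

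\begin{corollary}\label{cor:soft}
If $\mathcal C\ge1$ and $P,Q$ are separable, then $\mu_{\mathcal C}=\mu$. Hence all hardness statements of Theorem \ref{thm:hard} hold for $\mu_{\mathcal C}$.
\end{corollary}

\begin{proof}
Zero slacks give $\mu_{\mathcal C}\ge\mu>0$. Now take any feasible solution with objective value $v>0$, and let $l\ne i(\xi)$. The first relaxed inequality, together with the third if $l\ne j(\xi)$, gives
\[
(\xi+\omega)_{i(\xi)}-(\xi+\omega)_l\ge z-\Sigma\ge v .
\]
So $H_\omega$ separates $P$ and $Q$ with margin at least $v$, and $v\le\mu$. All instances in the proof of Theorem \ref{thm:hard} are separable, which gives the last claim.
\end{proof}

\section{Algorithms}\label{sec:alg}

In this section the data are integer points of $[0,W]^d$. We prove the following counterpart to Theorem \ref{thm:hard}.

\begin{theorem}\label{thm:alg}
For any $r\ge1$, Algorithm \ref{alg} decides whether $P$ and $Q$ are separable. If they are, it returns a separating hyperplane of margin at least $\mu/r$. Its running time is $(md+1)^{3m/r}\poly(m,d,W)$.
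\end{theorem}

For $r=\max\{1,\varepsilon m\}$ the time is polynomial. For $r=m^{1-\varepsilon}$ it is $2^{O(m^\varepsilon\log(md))}\poly(m,d,W)$, which should be compared with Theorem \ref{thm:hard}(ii).

The idea is to guess only the few sectors that contain many points. Of every other sector we ask just that few points come near it. This condition can be tested by a monotone iteration, and a small change of $\omega$ then moves the hyperplane away from the data. For $\omega\in\R^d$ and $\rho>0$, put
\[
h_\xi(\omega)=\max_l(\xi_l+\omega_l),\qquad X_k=\{\xi\in X:\ \xi_k+\omega_k>h_\xi(\omega)-\rho\}.
\]

\begin{definition}[Patterns and Admissible Vectors]
Fix an integer $t\ge0$. A \emph{pattern} is either the zero vector or a count vector whose nonzero entries all exceed $t$. For a pattern $c$, a vector $\omega$ is \emph{$(c,\rho)$-admissible} if, for every $k\in[d]$,
\begin{itemize}
\item[(a)] $X_k\subseteq P$ or $X_k\subseteq Q$;
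\item[(b)] $X_k\subseteq\tau_c^{-1}(k)$ if $c_k>0$, and $|X_k|\le t$ if $c_k=0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:complete}
If $P$ and $Q$ are separable, then a $(c,\mu)$-admissible vector exists for some pattern $c$.
\end{lemma}

\begin{proof}
Let $H_\omega$ have margin $\mu$ (Theorem \ref{thm:formula}), and take $\rho=\mu$. Then $X_k$ is the set of data points in sector $k$, so (a) holds. Let $S=\{k:|X_k|>t\}$. If $S$ is empty, take $c=0$.

Otherwise let $\tau(\xi)$ be an index maximizing $\xi_k+\omega_k$ over $k\in S$, and put $c_k=|\tau^{-1}(k)|$. Then $c$ is a pattern with support $S$. The assignments $\tau_c$ and $\tau$ have the same counts, so
\[
\sum_\xi(\xi+\omega)_{\tau_c(\xi)}\ge\sum_\xi(\xi+\omega)_{\tau(\xi)}=\sum_\xi{\max}_S(\xi+\omega).
\]
As $\tau_c$ takes values in $S$, each $\tau_c(\xi)$ must also be a maximizer over $S$. For $k\in S$ and $\xi\in X_k$ the only maximizer is $k$. This gives (b).
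\end{proof}

\begin{lemma}\label{lem:round}
From a $(c,\rho)$-admissible $\omega$ one can compute in polynomial time a separating hyperplane of margin at least $z=\rho/(2t+1)$.
\end{lemma}

\begin{proof}
Let $K_\xi=\{k:\xi\in X_k\}$. We choose numbers $\delta_k\in[0,2tz]$ one at a time. We keep the following property for every $\xi$: among the indices $k\in K_\xi$ treated so far, the largest value of $(\xi+\omega+\delta)_k$ exceeds each of the others by at least $z$.

First set $\delta_k=0$ for all $k$ with $c_k>0$. By (b), each $K_\xi$ contains at most one such index, so the property holds. Now treat an index $k$ with $c_k=0$. Only the points $\xi\in X_k$ are affected, and there are at most $t$ of them. For such a point the property persists if $(\xi+\omega+\delta)_k$ differs by at least $z$ from the previous largest value, when there is one. This excludes at most $t$ open intervals of length $2z$, and these cannot cover $[0,2tz]$. Take the least remaining value as $\delta_k$.

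At the end, the largest value over $K_\xi$ is at least $h_\xi(\omega)$, because $\delta\ge0$ and $K_\xi$ contains the maximizers of $\xi+\omega$. For $l\notin K_\xi$ we have
\[
(\xi+\omega+\delta)_l\le h_\xi(\omega)-\rho+2tz=h_\xi(\omega)-z .
\]
So $\xi$ is at distance at least $z$ from $H_{\omega+\delta}$, in a sector $k$ with $\xi\in X_k$. By (a), this hyperplane separates $P$ and $Q$.
\end{proof}

Let $\Gamma$ be the set of rationals in $(0,W]$ with denominator at most $d$. The iteration in the next proof is the usual one for energy games \cite{Brim}.

\begin{lemma}\label{lem:iterate}
For a pattern $c$ and $\rho\in\Gamma$, one can find a $(c,\rho)$-admissible vector, or decide that there is none, in time $\poly(m,d,W)$.
\end{lemma}

\begin{proof}
Put $u_{\xi k}(\omega)=h_\xi(\omega)-\xi_k$, so that $\xi\notin X_k$ if and only if $\omega_k+\rho\le u_{\xi k}(\omega)$. If $c_k>0$, let $R_k(\omega)$ be the least $u_{\xi k}(\omega)$ with $\tau_c(\xi)\ne k$. If $c_k=0$, let $R_k(\omega)$ be the $(t+1)$st smallest of the $m$ numbers $u_{\xi k}(\omega)$. In either case $R_k=+\infty$ if there is no such number. Set
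\[
T_k(\omega)=\min\Big\{R_k(\omega),\ \max\big\{\min_{p\in P}u_{pk}(\omega),\ \min_{q\in Q}u_{qk}(\omega)\big\}\Big\}.
\]
Then $\omega$ is admissible if and only if $\omega+\rho\one\le T(\omega)$. The map $T$ is order preserving and commutes with adding multiples of $\one$.

Start from $\omega=0$ and repeat $\omega\leftarrow\min\{\omega,T(\omega)-\rho\one\}$. If $\omega$ does not change, it is admissible and we stop. If an admissible $\omega^*$ exists, normalize it by $\max_k\omega^*_k=0$. By induction every iterate is then at least $\omega^*$. So we may stop and answer ``none'' as soon as all coordinates are negative.

Until then $h_\xi(\omega)\ge0$, so $T_k(\omega)\ge-W$, and all iterates lie in $[-2W,0]^d$. Their coordinates are multiples of $1/b$, where $b\le d$ is the denominator of $\rho$. Hence there are at most $2Wd^2+1$ steps.
\end{proof}

\begin{algo}[Tropical Classifier with Ratio $r$]\label{alg}
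The input is $P$, $Q$ and $r\ge1$.
\begin{enumerate}
\item Set $t=\min\{m,\lfloor(r-1)/2\rfloor\}$.
\item For every pattern $c$ and every $\rho\in\Gamma$, look for a $(c,\rho)$-admissible vector by Lemma \ref{lem:iterate}.
\item If none is found, report that $P$ and $Q$ are not separable. Otherwise take one with the largest $\rho$ and return the hyperplane given by Lemma \ref{lem:round}.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
If the sets are not separable, there is no admissible vector, by Lemma \ref{lem:round}. If they are separable, then $\mu\le\Delta/2\le W$ by Theorem \ref{thm:bounds}, and $\mu$ has denominator at most $d$ by Theorem \ref{thm:formula}. So $\mu\in\Gamma$, and Lemma \ref{lem:complete} shows that Step 3 uses some $\rho\ge\mu$. The resulting margin is at least $\mu/(2t+1)\ge\mu/r$.

A pattern is a list of at most $s=\lfloor m/(t+1)\rfloor$ pairs $(k,c_k)\in[d]\times[m]$, so there are at most $(md+1)^s$ lists to examine. If $t=m$ then $s=0$. Otherwise $r<2t+3\le3(t+1)$, so $s\le3m/r$. Finally, $|\Gamma|\le d^2W$.
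\end{proof}

\begin{remark}
With an oracle for mean payoff games, $W$ can be replaced by $\log W$ in the running time. Indeed, $T$ is computed by a circuit of polynomial size whose gates are maxima, minima and additions of constants; a sorting network gives the order statistics. Introduce one variable per gate, bounded above by the gate applied to its input variables. Then $\omega+\rho\one\le T(\omega)$ becomes a system of tropical linear inequalities, whose solvability over $\R$ reduces to a mean payoff game \cite{AGG}. A solution is recovered by fixing the branch of one maximum at a time, and $\rho$ is found by bisection for each denominator. Polynomial algorithms for mean payoff games have recently been announced (see \cite{MPG}). None of our theorems depends on them.
\end{remark}

\section{Discussion}\label{sec:disc}

For a classical SVM the margin is half the distance between the convex hulls. For the tropical SVM of \cite{TWY} this identity can fail by a factor of $m/2$ and by no more. It is NP-hard to decide whether it holds, and this is so already for separable sets of trees of one topology. Our results are worst-case statements, and we have not run experiments.

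Theorems \ref{thm:hard} and \ref{thm:alg} leave a logarithmic gap. Every ratio $\varepsilon m$ is possible in polynomial time, and under ETH no ratio $o(m/\log m)$ is.

\begin{problem}
Can $\mu$ be approximated within $O(m/\log m)$ in polynomial time?
\end{problem}

Corollary \ref{cor:soft} carries our formula and our algorithm over to the soft margin only when the data are separable.

\begin{problem}
How well can the soft margin optimum be approximated for data that are not separable?
\end{problem}

\appendix
\section{Technical Details}\label{app}

\subsection{Proof of Theorem \ref{thm:bounds}}

For $\rho>0$, a \emph{$\rho$-split} is a vector $\omega$ together with a partition of $[d]$ into nonempty sets $I$ and $J$ such that
\begin{equation}\label{eq:split}
{\max}_I(p+\omega)\ge\rho+{\max}_J(p+\omega),\qquad {\max}_J(q+\omega)\ge\rho+{\max}_I(q+\omega)
\end{equation}
for all $p\in P$ and $q\in Q$. The first lemma is the known result on half-spaces \cite{GS,ABGM}. For completeness we prove it, using the cyclic projectors of \cite{GS}.

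\begin{lemma}\label{lem:split}
If a $\rho$-split exists, then $\Delta\ge2\rho$. If $\Delta>0$, then a $(\Delta/2)$-split exists.
\end{lemma}

\begin{proof}
The inequalities \eqref{eq:split} pass to tropical linear combinations, so they hold for $u\in\tconv(P)$ and $v\in\tconv(Q)$. Let $k$ maximize $u+\omega$ on $I$, and let $l$ maximize $v+\omega$ on $J$. Then $\dtr(u,v)\ge(u_k-u_l)+(v_l-v_k)\ge2\rho$.

For the second claim, define
\[
\pi_P(y)=\max_{p\in P}\big(p+\min_l(y_l-p_l)\one\big),
\]
and define $\pi_Q$ in the same way. The map $\pi_P$ is continuous and order preserving, and it commutes with adding multiples of $\one$. It takes values in $\tconv(P)$ and satisfies $\pi_P(y)\le y$. The composition $\pi_Q\pi_P$ induces a continuous self-map of $\TP$ with bounded image. By Brouwer's theorem, $\pi_Q\pi_P(y)=y-\theta\one$ for some $y$ and $\theta$.

Put $u=\pi_P(y)$. Then $y-\theta\one\le u\le y$, with $u\in\tconv(P)$ and $y\in\tconv(Q)$. Hence $\theta\ge\dtr(u,y)\ge\Delta$. Let $\rho=\Delta/2$ and $x=\min\{y,u+\rho\one\}$. By monotonicity, $\pi_P(x)\le u$ and $\pi_Q(x)\le\pi_Q(u)+\rho\one\le y-\rho\one$. Therefore
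\[
\min\{\pi_P(x),\pi_Q(x)\}\le x-\rho\one .
\]
Let $\omega=-x$, let $J=\{k:\pi_P(x)_k\le x_k-\rho\}$, and let $I=[d]\setminus J$. The condition $k\in J$ says that $p_k+\omega_k\le\max_l(p_l+\omega_l)-\rho$ for all $p\in P$. For $k\in I$, the last display gives the same inequality for all $q\in Q$. So each $p+\omega$ attains its maximum in $I$, each $q+\omega$ attains its maximum in $J$, and \eqref{eq:split} holds.
\end{proof}

A split says nothing about near ties inside $I$ or inside $J$. We remove them with the quadratic potential from Bang's solution of the plank problem \cite{Bang}. Versions of his argument that choose among several vectors, as here, appear in \cite{Kadets,Bal,Ambrus}.

\begin{lemma}\label{lem:bang}
Let $y^1,\dots,y^n\in\R^I$ and $z>0$. There are $\delta\in[0,nz]^I$ and $\sigma:[n]\to I$ such that, for all $i\in[n]$ and $l\in I\setminus\{\sigma(i)\}$,
\[
(y^i+\delta)_{\sigma(i)}\ge(y^i+\delta)_l+z\qquad\text{and}\qquad(y^i+\delta)_{\sigma(i)}\ge{\max}_I\,y^i+z .
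\]
\end{lemma}

\begin{proof}
For a map $\sigma$ put $\delta_k=z|\sigma^{-1}(k)|$. Choose $\sigma$ to maximize
\[
z\sum_i y^i_{\sigma(i)}+\frac12\sum_k\delta_k^2 .
\]
Changing $\sigma(i)$ from $k$ to $l$ changes this quantity by $z(y^i_l-y^i_k)+z(\delta_l-\delta_k)+z^2$. The change is at most $0$, which is the first inequality. If $\sigma(i)$ is a maximizer of $y^i$, the second inequality holds because $\delta_{\sigma(i)}\ge z$. Otherwise apply the first inequality to a maximizer $l$ and use $\delta_l\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
\emph{Upper bound.} A separating hyperplane of margin $z$ gives a $z$-split, with $I$ the set of sectors that meet $P$. So $\mu\le\Delta/2$ by Lemma \ref{lem:split}.

\emph{Lower bound.} We may assume $\Delta>0$. Let $a=|P|$, $b=|Q|$ and $z=\Delta/(a+b)$, and take a $(\Delta/2)$-split $(\omega,I,J)$. Apply Lemma \ref{lem:bang} to the $a$ vectors $p+\omega$ restricted to $I$, and to the $b$ vectors $q+\omega$ restricted to $J$. We obtain $\delta\in[0,az]^I\times[0,bz]^J$ and indices $\sigma(p)\in I$ and $\sigma(q)\in J$. Define
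\[
\omega'_k=\omega_k+\delta_k-\frac{az}2\quad(k\in I),\qquad \omega'_k=\omega_k+\delta_k-\frac{bz}2\quad(k\in J).
\]
Let $p\in P$ and $h=\max_I(p+\omega)$. Coordinate $\sigma(p)$ of $p+\omega'$ exceeds every other coordinate in $I$ by at least $z$, and it is at least $h+z-az/2$. For $l\in J$,
\[
(p+\omega')_l\le h-\frac\Delta2+\frac{bz}2=h-\frac{az}2 .
\]
So $p$ lies in sector $\sigma(p)\in I$ at distance at least $z$ from $H_{\omega'}$. By symmetry, each $q\in Q$ lies in sector $\sigma(q)\in J$ at distance at least $z$. Hence $\mu\ge z$.

\emph{Sharpness.} For $P=\{e_1,2e_1,\dots,ae_1\}$ and $Q=\{e_2,2e_2,\dots,be_2\}$, the hyperplane $H_0$ has margin $1$ and $\Delta\le\dtr(e_1,e_2)=2$. So $\mu=\Delta/2$.

For the lower bound put $\rho=(a+b)/2$, and let $P$ and $Q$ consist of the points
\[
\begin{aligned}
p^u&=(\min\{u,0\},\ \min\{-u,0\},\ -\rho,\ -\rho),& u&=1-a,\,3-a,\dots,a-1,\\
q^v&=(-\rho,\ -\rho,\ \min\{v,0\},\ \min\{-v,0\}),& v&=1-b,\,3-b,\dots,b-1 .
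\end{aligned}
\]
Then $(0,\{1,2\},\{3,4\})$ is a $\rho$-split, so $\Delta\ge a+b$. Suppose that a separating hyperplane has margin $z>1$. Consecutive points of $P$ are at distance $2$, so by \eqref{eq:two} all of $P$ lies in one sector $k$. Likewise $Q$ lies in one sector $l\ne k$. By \eqref{eq:two} again,
\[
2z\le\min_{p\in P}(p_k-p_l)+\min_{q\in Q}(q_l-q_k).
\]
If $k\le2<l$, the right side is $(\rho-a+1)+(\rho-b+1)=2$. It is $1-a$ if $k,l\le2$, it is $1-b$ if $k,l\ge3$, and it is $-2\rho$ if $l\le2<k$. Each case contradicts $z>1$. Thus $\mu\le1\le\Delta/(a+b)\le\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:formula}}

\begin{proof}
For a pure assignment $\tau$ and $z>0$, consider the system
\begin{equation}\label{eq:tau}
(\xi+\omega)_{\tau(\xi)}\ge(\xi+\omega)_l+z\qquad(\xi\in X,\ l\ne\tau(\xi)).
\end{equation}
The inequalities with $l\notin\tau(X)$ hold once these $\omega_l$ are sufficiently negative. The others read $\omega_l-\omega_k\le A_{kl}-z$ for distinct $k,l\in\tau(X)$. By the cycle criterion, \eqref{eq:tau} is solvable if and only if $z\le\lambda(\tau)$, and a solution is found by computing shortest paths. So a pure $\tau$ with $\lambda(\tau)>0$ gives a separating hyperplane of margin $\lambda(\tau)$.

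Conversely, let $H_\omega$ separate $P$ and $Q$ with margin $z$, and let $\tau(\xi)$ be the sector of $\xi$. Then $\tau$ is pure and $z\le\lambda(\tau)$. Moreover, $\tau$ is the only assignment maximizing $\sum_\xi(\xi+\omega)_{\tau(\xi)}$. Let $c$ be its count vector. On assignments with count vector $c$, this sum differs from $\sum_\xi\xi_{\tau(\xi)}$ by the constant $\sum_kc_k\omega_k$. Hence $\tau=\tau_c$.

This proves the criterion and the formula. The time bound follows because there are $\binom{m+d-1}{d-1}$ count vectors.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

An instance of \textsc{Exact Hitting Set} consists of sets $C_1,\dots,C_s$ of size two or three, with union $U$. It is \emph{solvable} if some $Y\subseteq U$ meets every $C_i$ in exactly one element. This is a form of Schaefer's one-in-three satisfiability \cite{Sch}, and \textsc{3-Sat} reduces to it with linear size in the following standard way. Take the set $\{v,\bar v\}$ for each variable $v$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take $\{\bar\ell_1,y_1,y_2\}$, $\{\ell_2,y_2,y_3\}$ and $\{\bar\ell_3,y_3,y_4\}$, with new elements $y_1,\dots,y_4$. So the problem is NP-hard, and under ETH there is a $\delta_0>0$ such that it cannot be solved in time $O(2^{\delta_0s})$.

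\begin{lemma}\label{lem:gap}
Given such an instance and an integer $L\ge2$, one can construct in time $\poly(s,L)$ non-negative integer data with $|P|=|Q|$, $L\le m\le8sL$, $d\le3s+1$, $W\le4sL$ and $\Delta=L$, such that $\mu=L/2$ if the instance is solvable and $\mu\le1/2$ otherwise.
\end{lemma}

\begin{proof}
Index the coordinates by $U\cup\{*\}$, and let $\one_C$ be the indicator vector of $C$. Put
\[
P_i=\{L\one_{C_i}+je_u:\ u\in C_i,\ j=0,1,\dots,L\},\qquad P=\bigcup_{i=1}^sP_i,
\]
and $Q=\{je_*: j=0,1,\dots,|P|-1\}$. The bounds on $m$, $d$ and $W$ follow from $L\le|P|\le s(3L+1)$. The vector $-\frac L2\one_U$ with the partition $(U,\{*\})$ is an $(L/2)$-split, and $\dtr(L\one_{C_1},0)=L$. So $\Delta=L$ by Lemma \ref{lem:split}.

Let $Y$ be a solution. Set $\omega_*=0$, $\omega_u=-L/2$ for $u\in Y$, and $\omega_u=-2L$ for $u\in U\setminus Y$. For $p\in P_i$, the coordinate of $p+\omega$ at the unique element of $C_i\cap Y$ is at least $L/2$, and all others are at most $0$. For $q\in Q$, the coordinate of $q+\omega$ at $*$ is at least $0$, and all others are at most $-L/2$. So $\mu\ge L/2$, and equality holds by Theorem \ref{thm:bounds}.

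Conversely, let $H_\omega$ separate $P$ and $Q$ with margin greater than $1/2$. Let $k$ be the sector of the origin, which belongs to $Q$. Normalize $\omega_k=0$, so that all other coordinates of $\omega$ are negative. We show that $Y=\{u\in U:\omega_u>-L\}$ is a solution.

Every point of $P_i$ is joined to $L\one_{C_i}$ by a chain in $P_i$ with steps of tropical length $1$. By \eqref{eq:two}, all of $P_i$ lies in one sector $u_i$, and $u_i\ne k$. Comparing the coordinates $u_i$ and $k$ at the point $L\one_{C_i}$ gives $(L\one_{C_i}+\omega)_{u_i}>0$. Hence $u_i\in C_i$ and $\omega_{u_i}>-L$. For any other $u\in C_i$, the point $L\one_{C_i}+Le_u$ lies in sector $u_i$, so $L+\omega_{u_i}>2L+\omega_u$. This gives $\omega_u<-L$. Therefore $Y\cap C_i=\{u_i\}$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The data of Lemma \ref{lem:gap} are separable by Theorem \ref{thm:bounds}. By Proposition \ref{pp:trees} they can be replaced by binary equidistant trees of one topology and one height. This keeps $m$, $\Delta$ and $\mu$, and it leaves $d$ and $W$ polynomial in $s$ and $L$. An approximation of $\mu$ within any $r<L$ decides the instance, since the output exceeds $1/2$ exactly in the solvable case.

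(i) Take $L=\lceil(8s)^{(1-\varepsilon)/\varepsilon}\rceil+1$, which is polynomial in $s$. Then $L^\varepsilon>(8s)^{1-\varepsilon}$, so
\[
L>(8sL)^{1-\varepsilon}\ge m^{1-\varepsilon}.
\]
A solvable instance has $\mu=\Delta/2$, and any other has $\mu\le\Delta/(2L)<\Delta/(2m^{1-\varepsilon})$. This proves hardness. For membership in NP, a pure assignment $\tau$ with $\lambda(\tau)\ge z$ certifies $\mu\ge z$, by the proof of Theorem \ref{thm:formula}.

(ii) With the same $L$ we have $m^\varepsilon\le(8sL)^\varepsilon=O(s)$. So the first kind of algorithm would solve \textsc{Exact Hitting Set} in time $2^{o(s)}$.

Next suppose that a polynomial time algorithm has ratio $r(m)=o(m/\log m)$. Fix a rational $\delta>0$ and take $L=2^{\lceil\delta s\rceil}$. Since $L\le m\le8sL$, we have $m/\log_2m\le8L/\delta$, so $r(m)<L$ for large $s$. The instance is then decided in time $\poly(s,L)=O(2^{K\delta s})$, where $K$ does not depend on $\delta$. Taking $\delta<\delta_0/K$ contradicts ETH.

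(iii) We reduce from the problem of finding a $k$-clique in a graph $G$ on $[\nu]$. It is $\mathrm W[1]$-hard \cite{DF}, and under ETH it has no algorithm with time $g(k)\nu^{o(k)}$ \cite{CHKX}. We use the familiar encoding of vertices by a Sidon set. Put $a_v=2(v+2\nu v^2)$. For $u\ne v$, the number $(a_v-a_u)/2$ determines $v-u$ through its residue modulo $2\nu$, and then it determines $v+u$. So $a_v-a_u$ determines the pair $(u,v)$.

Let $L=a_\nu+2$. Put $E_{0j}=\{a_v:v\in[\nu]\}$ for $1\le j\le k$, and $E_{ij}=\{a_v-a_u: u,v\text{ adjacent in }G\}$ for $1\le i<j\le k$. Index the coordinates by $\{*,0,1,\dots,k\}$. Let $Q$ consist of the origin. Let $P$ consist of the points $Le_i$ for $0\le i\le k$ and the points
\[
p^{ijb}=(2L+b)e_i+2Le_j\qquad\big(0\le i<j\le k,\ \ b\in(\Z\cap[-L,L])\setminus E_{ij}\big).
\]
Then $d=k+2$, $m=O(k^2\nu^3)$ and $W=O(\nu^3)$. The vector $\frac L2e_*$ with $J=\{*\}$ is an $(L/2)$-split, so the data are separable.

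Suppose that $v_1,\dots,v_k$ is a clique. Set $\omega_*=0$, $\omega_0=1-L$ and $\omega_j=\omega_0+a_{v_j}$. Then $\omega_i\in[1-L,-1]$ for $0\le i\le k$, and $\omega_j-\omega_i\in E_{ij}$ for $i<j$. The origin lies in sector $*$ and $Le_i$ lies in sector $i$, both at distance at least $1$ from $H_\omega$. Coordinates $i$ and $j$ of $p^{ijb}+\omega$ are distinct positive integers, and the others are at most $0$. Hence $\mu\ge1$.

Conversely, let $H_\omega$ separate $P$ and $Q$ with margin at least $1$. If the origin lay in a sector $i\ne*$, then so would $Le_i$. So it lies in sector $*$, and we may assume $\omega_*=0>\omega_i$ for $0\le i\le k$. Since $Le_i$ does not lie in sector $*$, we have $\omega_i>-L$. It follows that $i$ and $j$ index the two largest coordinates of $p^{ijb}+\omega$. Thus $|\omega_j-\omega_i-b|\ge1$ for every integer $b\in[-L,L]$ outside $E_{ij}$.

Let $b_{ij}$ be an integer nearest to $\omega_j-\omega_i$. It lies in $[-L,L]$, so it belongs to $E_{ij}$. Write $b_{0j}=a_{v_j}$. For $1\le i<j\le k$, the even integers $b_{ij}$ and $a_{v_j}-a_{v_i}$ differ by at most $3/2$, so they are equal. Since $b_{ij}\ne0$, we have $v_i\ne v_j$, and the Sidon property shows that $v_i$ and $v_j$ are adjacent. Therefore $G$ has a $k$-clique if and only if $\mu\ge1$.
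\end{proof}

\end{document}
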